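# Exact Domain Counterfactual Error for Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain counterfactual predicts how an observed sample would have appeared in another environment. For invertible latent causal models, Zhou et al. (2024) bounded the error of such predictions by a data fit term and a worst-case term, and bounded the latter using the number of intervened variables. We determine both terms exactly. For finitely many domains with smooth, positive, linearly independent densities in dimension at least two, each term is the value of a multi-marginal optimal transport problem, and neither depends on the sparsity level. The reason is a density theorem. Every coupling of the domain distributions is a limit of counterfactual laws of smooth models that fit every domain exactly, intervene on one variable, and have a 1-Lipschitz mixing function. We also obtain the exact minimax counterfactual error, which is attained by a predictor that ignores the observed sample.

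## 1 Introduction

Data on one phenomenon often come from several domains, such as laboratories or imaging devices, with no pairing between their samples. A *domain counterfactual* (DCF) supplies the missing pairing by keeping the exogenous noise of a sample and replacing the mechanisms of its domain with those of another. The domain distributions alone do not determine this pairing. A natural further assumption is that domains differ in few mechanisms (Schölkopf et al., 2021).

Zhou et al. (2024) studied this assumption for *invertible latent domain causal models* (ILDs). Their main error bound reduces DCF estimation to the largest disagreement between the true model and a sparse model that fits the same distributions. They bound this disagreement by an expression that grows with the permitted number of interventions, and they do not claim that the bound is tight. This leaves a basic question: *how much does intervention sparsity reveal about domain counterfactuals?*

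We answer it with the following contributions, which Table 1 compares with earlier work.

- **C1** We characterize the closure of the set of counterfactual laws compatible with the data. It is the set of all couplings, even for smooth, Lipschitz models with one intervened variable (Theorem 1).
- **C2** We replace the worst-case bound of Zhou et al. by an equality, and evaluate their data fit term as well (Theorem 2).
- **C3** We compute the minimax counterfactual error, and we determine the squared worst-case term up to a sharp factor of two from variances alone (Corollary 1).
- **C4** We show that any ILD fitting the data can be replaced by one that intervenes only on the last variable, with the same distributions and arbitrarily close counterfactuals (Corollary 2).

**Table 1.** Results on counterfactuals that the data do not identify.

| Work | Model class | Conclusion |
|---|---|---|
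| Nasr-Esfahany and Kıcıman (2023) | Multivariate noise, no sparsity | Two fitting models can disagree |
| Gao et al. (2024) | All couplings allowed | Sharp transport bounds |
| Zhou et al. (2024) | Sparse ILDs, Lipschitz mixing | Upper bound on worst-case error |
| This paper | Sparse ILDs, Lipschitz mixing | Exact worst-case and minimax errors |

**Notation.** There are $N$ domains with distributions $P_1,\dots,P_N$ on $\mathbb R^m$ and label probabilities $w_d>0$. We write $P=(P_1,\dots,P_N)$ for the vector measure. The set $\Pi$ consists of all laws of $(x_1,\dots,x_N)$ with $x_d\sim P_d$, and carries the weak topology. Smooth means $C^\infty$, and all diffeomorphisms are smooth. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $U$ is uniform on $(0,1)$.

## 2 Counterfactual Laws of Invertible Latent Domain Causal Models

### 2.1 ILD Model

We use the model of Zhou et al. (2024). All maps are Borel, and null sets of observations are disregarded.

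**Definition 1 (ILD).** An ILD $M=(g,\mathcal F)$ consists of a bijection $g:\mathcal Z\to\mathcal X$ and bijections $f_1,\dots,f_N:\mathbb R^m\to\mathcal Z\subseteq\mathbb R^m$. Each $f_d$ is autoregressive: its $j$-th output depends only on the first $j$ inputs. Domain $d$ generates $g(f_d(\epsilon))$ with $\epsilon\sim\mathcal N(0,I_m)$. The ILD *fits* if this variable has law $P_d$ for every $d$. Its intervention set $\mathcal I(\mathcal F)$ consists of the indices $j$ for which $[f_d^{-1}]_j$ varies with $d$.

**Assumption 1.** We have $m\ge2$ and $2\le N<\infty$. The $P_d$ have smooth, positive, linearly independent densities $p_d$ on $\mathbb R^m$.

For two domains, linear independence just means $P_1\ne P_2$. It holds for any finite set of distinct nondegenerate Gaussians (Yakowitz and Spragins, 1968), and it is preserved by a common invertible mixing function.

The models we construct belong to a narrow subclass of ILDs.

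**Definition 2 (Regular single-node ILD).** For an open set $\mathcal X\subseteq\mathbb R^m$ of full measure, $\mathcal S(\mathcal X)$ is the set of fitting ILDs such that:

- each $f_d$ is a diffeomorphism of $\mathbb R^m$;
- $\mathcal I(\mathcal F)=\{m\}$;
- $g:\mathbb R^m\to\mathcal X$ is a 1-Lipschitz diffeomorphism.

One further condition will let us take $\mathcal X=\mathbb R^m$.

**Definition 3 (Tail condition).** The tail condition holds on $\mathcal X$ if, for every compact $K\subset\mathcal X$ and every nonzero $\lambda\in\mathbb R^N$ with $\sum_d\lambda_d=0$, the function $\sum_d\lambda_dp_d$ takes both signs on $\mathcal X\setminus K$.

### 2.2 ILD Counterfactual Laws

The DCF of $M$ from domain $d$ to domain $d'$ is
$$T^M_{dd'}=g\circ f_{d'}\circ f_d^{-1}\circ g^{-1}.$$
These maps are encoded by the *counterfactual law*
$$\pi_M=\operatorname{law}\big(g(f_1(\epsilon)),\dots,g(f_N(\epsilon))\big),$$
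which lies in $\Pi$ exactly when $M$ fits.

For a single-node model this law looks very constrained. All $N$ outcomes share $m-1$ latent coordinates, and their last coordinates are monotone functions of the same scalar noise. Our first theorem shows that no constraint survives in the closure.

**Theorem 1 (Density of single-node counterfactuals).** *Under Assumption 1 there is an open set $\mathcal X\subseteq\mathbb R^m$, whose complement is a finite union of rays, such that*
$$\overline{\{\pi_M:M\in\mathcal S(\mathcal X)\}}=\Pi .$$
*If the tail condition holds on $\mathbb R^m$, one can take $\mathcal X=\mathbb R^m$.*

The proof occupies Appendices A.1–A.4. We first order pieces of the observation space so that matching quantiles along this one order approximates a prescribed coupling. We then make that order the last latent coordinate. Finally, we deform the other coordinates until their joint distribution is exactly the same in all domains. From now on $\mathcal X$ denotes the set in Theorem 1.

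## 3 Limits of Estimating ILD Domain Counterfactuals

### 3.1 Exact Domain Counterfactual Error

A *predictor* is a family $T=(T_{dd'})_{d\ne d'}$ with $T_{dd'}\in L^2(P_d;\mathbb R^m)$. We identify an ILD with its DCFs. The counterfactual pseudo-metric of Zhou et al. is
$$d_{\mathrm C}(T,T')^2=\sum_{d\ne d'}w_dw_{d'}\,\mathbb E_{x\sim P_d}|T_{dd'}(x)-T'_{dd'}(x)|^2 .$$

Let $M^*$ be the true ILD, with $k^*$ intervened variables. Let $\mathcal M(k)$ be the set of fitting ILDs with at most $\max\{k,k^*\}$ intervened variables. Theorem 2 of Zhou et al. states that an estimate $\widehat M$ satisfies
$$d_{\mathrm C}(\widehat M,M^*)\le\underbrace{\inf_{M\in\mathcal M(k)}d_{\mathrm C}(\widehat M,M)}_{(\mathrm A)}+\underbrace{\sup_{M\in\mathcal M(k)}d_{\mathrm C}(M,M^*)}_{(\mathrm B)}.$$
For Lipschitz mixing functions, it further states that
$$(\mathrm B)^2\le\sup_{M\in\mathcal M(k)}\mathcal E(M)+\mathcal E(M^*),\qquad \mathcal E(M)=|\mathcal I(\mathcal F)|\,L_g^2\max_i\mathbb E[f_d(\epsilon)-f_{d'}(\epsilon)]_i^2. \tag{1}$$
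Here $L_g$ is the Lipschitz constant of $g$, and the expectation is over $d$, $d'$ and $\epsilon$.

To state the exact values, define the transport cost
$$C_T(\pi)=\sum_{d\ne d'}w_dw_{d'}\int|x_{d'}-T_{dd'}(x_d)|^2\,d\pi .$$

**Theorem 2 (Exact counterfactual error).** *Suppose that Assumption 1 holds and that the $P_d$ have finite second moments. Let $\mathcal M$ be any class of fitting ILDs that contains $\mathcal S(\mathcal X)$. For every predictor $T$,*
$$\overline{\{d_{\mathrm C}(T,M)^2:M\in\mathcal M\}}=\Big[\min_{\pi\in\Pi}C_T(\pi),\ \max_{\pi\in\Pi}C_T(\pi)\Big].$$
*In particular, for every $k\ge0$ and every $\widehat M$ with square-integrable DCFs,*
$$(\mathrm A)^2=\min_{\pi\in\Pi}C_{\widehat M}(\pi),\qquad(\mathrm B)^2=\max_{\pi\in\Pi}C_{M^*}(\pi). \tag{2}$$
*These identities hold whether or not $\mathcal M(k)$ is restricted to Lipschitz mixing functions.*

The proofs for this section are in Appendix A.5. Since (2) is an equality, it is at least as strong as every valid upper bound on (B), and it contains neither $k$ nor a Lipschitz constant.

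The theorem also gives the guarantee
$$d_{\mathrm C}(\widehat M,M^*)^2\le\max_{\pi\in\Pi}C_{\widehat M}(\pi).$$
Its right side involves only the estimate and the domain distributions. It cannot be improved even when $k^*=1$ is known.

**Corollary 1 (Worst-case and minimax error).** *In the setting of Theorem 2, put $V=\sum_dw_d(1-w_d)\operatorname{tr}\operatorname{Cov}(P_d)$. Then*
$$2V\le(\mathrm B)^2\le4V,\qquad\inf_T\sup_{M\in\mathcal M}d_{\mathrm C}(T,M)^2=V .$$
*Up to null sets, the only minimax predictor is the constant one, $T_{dd'}\equiv\mathbb E_{P_{d'}}[x]$.*

**Example 1.** Let the $P_d$ be Gaussians with identity covariance and distinct means $\theta_d$ on the last coordinate axis. Take $w_d=1/N$, $g^*=\mathrm{Id}$ and $f_d^*(\epsilon)=\epsilon+\theta_d$, so that $k^*=1$. Writing $\epsilon_d=x_d-\theta_d$ gives
$$C_{M^*}(\pi)=\frac1{N^2}\sum_{d,d'}\mathbb E|\epsilon_d-\epsilon_{d'}|^2=2m-2\,\mathbb E\Big|\frac1N\sum_d\epsilon_d\Big|^2 .$$
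Jointly Gaussian vectors with cross-covariances $-I/(N-1)$ sum to zero. Hence $(\mathrm B)=\sqrt{2m}$, however close the means are. Here $V=m(N-1)/N$, so the cases $N=2$ and $N\to\infty$ show that both constants in Corollary 1 are sharp.

**Remark 1.** There is no conflict with (1), whose supremum is infinite in our setting. Indeed, stretching the last latent coordinate of a model in $\mathcal S(\mathcal X)$ makes the expectation in $\mathcal E(M)$ arbitrarily large while $L_g$ stays bounded below. Theorem 2 shows that choosing a better latent scale cannot restore a dependence of (B) on $k$.

**Remark 2.** The true mixing function need not be smooth. Suppose that the true *latent* distributions satisfy Assumption 1 and that $g^*$ is a Lipschitz injection, possibly into a space of higher dimension. Apply Theorem 1 in the latent space and compose with $g^*$. Given finite second moments, the same proof yields (2) and Corollary 1 for $\mathcal M(k)$. This covers the linear Gaussian models with leaky-ReLU mixing simulated by Zhou et al.

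### 3.2 Single-Node Canonical Model

Zhou et al. reduce an ILD with $k$ intervened variables to a canonical one in which the last $k$ variables are intervened. If an arbitrarily small counterfactual error is allowed, one variable is enough.

**Corollary 2.** *In the setting of Theorem 2, for every fitting ILD $M$ and every $\eta>0$ there is $M'\in\mathcal S(\mathcal X)$ with $d_{\mathrm C}(M,M')<\eta$.*

The next result explains the rays in Theorem 1.

**Proposition 1.** *In addition to Assumption 1, suppose that the densities are linearly independent on every nonempty open set. The following are equivalent.*

1. *Some fitting ILD, with $g$ and all $f_d$ homeomorphisms of $\mathbb R^m$, has fewer than $m$ intervened variables.*
2. *The tail condition holds on $\mathbb R^m$.*
3. *$\mathcal S(\mathbb R^m)$ is nonempty.*

The extra hypothesis is automatic for analytic latent densities under diffeomorphic mixing. For such data, no rays are needed if the true model is continuous and leaves even one mechanism unchanged. Moreover, the smallest intervention size among models built from homeomorphisms of $\mathbb R^m$ is either $1$ or $m$. The second case occurs for $\mathcal N(0,I)$ and $\mathcal N(0,2I)$, so the rays cannot always be omitted.

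**Remark 3.** Theorem 1 of Zhou et al. also asserts that counterfactually equivalent ILDs have intervention sets of equal size. We do not use this assertion, and it fails as stated. With $f_1=\mathrm{Id}$, the choices $f_2(\epsilon)=\epsilon+(1,1)$ and $f_2(\epsilon)=\epsilon+(0,\sqrt2)$ have sizes two and one. They give the same distributions and DCFs when their mixing functions differ by a suitable rotation.

## 4 Related Work

**Counterfactual identifiability.** The closest work is Zhou et al. (2024), from which we take the model, the metric and the error decomposition. Nasr-Esfahany and Kıcıman (2023) obtain non-identifiability by rotating multivariate noise, an operation that need not preserve autoregressiveness or sparsity. Braun et al. (2026) characterize data-consistent counterfactual maps for diffeomorphic mechanisms with covariates. Balestriero et al. (2026) prove a two-model minimax bound for a scalar outcome. Positive results use additional structure, such as optimal transport mechanisms (Ribeiro et al., 2025) or observed causal variables (Montagna and Locatello, 2026).

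**Counterfactuals as couplings.** De Lara et al. (2024) describe counterfactual models by couplings. Gao et al. (2024) derive multi-marginal transport bounds when every coupling is admissible. Approximating a coupling by an unconstrained transport map is classical (see Pratelli, 2007). Theorem 1 achieves approximation with maps that are all monotone along one common smooth family of curves.

**Causal representation learning.** Kong et al. (2022), Shrestha and Fu (2025) and Timilsina et al. (2026) identify invariant content under a domain variability assumption. In the form used by Shrestha and Fu, every non-null event not determined by the content must have different probabilities in some two domains. This fails for finitely many positive densities. By Lyapunov's theorem, one can halve a non-content event and its complement in all domains at once. The four unions of one half from each have probability $1/2$ in every domain, and they cannot all be content events. Ahuja et al. (2024) obtain identification of stable variables under polynomial mixing, a restriction that our construction does not meet.

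**Techniques.** The existence of measurable statistics with a common distribution follows from Lyapunov (1940) and Dvoretzky et al. (1951). Our use of many length scales in Lemma 1 is inspired by the extension of Maharam (1964). The nested blocks that follow it are in the spirit of Anosov and Katok (1970). Lemma 2 uses the fast oscillations of convex integration (Gromov, 1986), and Lemma 3 adapts the volume correction idea of Moser (1965) to several densities.

## 5 Conclusion

We evaluated both terms of the ILD counterfactual error decomposition and found the minimax error. Under Assumption 1, sparsity does not reduce any of these quantities, even when combined with smoothness and a Lipschitz mixing function. The empirical gains reported for sparse ILDs therefore need an explanation that also involves the function class or the training procedure. Appendix B describes what remains open.

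# Appendix

## A Proofs and Auxiliary Results

A set *positively spans* $\mathbb R^k$ if every vector is a nonnegative combination of its elements. Equivalently, every nonzero linear form takes both signs on it. For finite families this property is stable under small perturbations. We use five classical facts.

- **(F1)** A finite non-atomic $\mathbb R^N$-valued measure has convex range (Lyapunov, 1940). Hence, for any finite probability vector $(\theta_i)$, a Borel set $A$ can be partitioned into sets of masses $\theta_iP(A)$.
- **(F2)** A positively spanning subset of $\mathbb R^k$ contains one with at most $2k$ elements (Steinitz, 1916).
- **(F3)** On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on tuples of distinct points of any fixed length (Michor and Vizman, 1994).
- **(F4)** A nonempty star-shaped open subset of $\mathbb R^m$ is diffeomorphic to $\mathbb R^m$ (Gonnord and Tosel, 1998).
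- **(F5)** Any smooth positive probability density on $\mathbb R^n$ is carried to any other by a diffeomorphism (a special case of Greene and Shiohama, 1979).

### A.1 Approximating a Coupling by One Ordering

Partitions are understood modulo null sets. For an ordered partition $A_1,\dots,A_L$ of $\mathcal X$, define the quantile indices
$$l_d(u)=\min\{l:P_d(A_1\cup\dots\cup A_l)\ge u\}.$$
In this subsection, laws on finite sets are compared in total variation.

**Proposition 2.** *Let $(\mathcal X_a)_{a\in\mathcal A}$ be a finite partition whose mass vectors $v_a=P(\mathcal X_a)$ are positive and span $\mathbb R^N$. Let $\varpi$ be a law on $\mathcal A^N$ with $d$-th marginal $(v_{a,d})_a$. For every $\eta>0$ there is an ordered partition $A_1,\dots,A_L$, with $A_l\subseteq\mathcal X_{a(l)}$, such that the law of $(a(l_d(U)))_{d\le N}$ is within $\eta$ of $\varpi$.*

A *word* $W$ is a finite sequence of pairs $(a_i,\theta_i)$ with $a_i\in\mathcal A$ and $\theta_i>0$. Its *length vector* is $\sum_i\theta_iv_{a_i}$. Its *$d$-th tape* $W^d$ is the step function that takes the values $a_i$ on consecutive intervals of lengths $\theta_iv_{a_i,d}$, starting at zero. Words can be concatenated, and they can be scaled by scaling all weights.

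The set $\Gamma=\{\sum_a\theta_av_a:\text{all }\theta_a>0\}$ is an open convex cone containing $\mathbf 1=(1,\dots,1)$. Every element of $\Gamma$ is a length vector. Fix $\gamma\in(0,1)$ with $\mathbf 1+[-\gamma,\gamma]^N\subset\Gamma$.

We first solve an easier problem, in which each domain may use its own order.

**Lemma 1 (Matching tapes).** *There are words $Y_1,\dots,Y_{L_0}$ and permutations $\sigma_1,\dots,\sigma_N$ of their indices such that $Y^d_{\sigma_d(j)}$ has a length $\lambda_j$ independent of $d$, $\sum_j\lambda_j=1$, and*
$$\varpi'=\sum_j\lambda_j\operatorname{law}\big((Y^d_{\sigma_d(j)}(\lambda_jU))_{d\le N}\big)$$
*is as close to $\varpi$ as desired.*

*Proof.* We must divide the tapes of a finite list of words into *stacks*. A stack contains one $d$-th tape for each $d$, and all its tapes have the same length.

Fix a small $\varepsilon>0$. For each $a$, the set of $u\in v_a+\Gamma$ with $u<(1+\varepsilon)v_a$ coordinatewise is open and nonempty. For a common $b>1$ close enough to $1$, it therefore contains a vector $u_a=(b^{k_{a,d}})_d$ with integer exponents. Let $K=\max|k_{a,d}|$. Let $Z_a$ be the word $(a,1)$ followed by any word with length vector $u_a-v_a$.

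For each $a$ and each $0\le j\le J$, take $\lceil Rb^{-j}\rceil$ copies of $Z_a$ scaled by $b^j$. If $K\le i\le J-K$, the number of $d$-th tapes of length $b^i$ that come from $Z_a$ is at least
$$Rb^{-i}u_{a,d}\ge Rb^{-i}v_{a,d}.$$
Since $\varpi$ has marginals $(v_{a,d})_a$, we can form $\lfloor Rb^{-i}\varpi(\mathbf a)\rfloor$ stacks of length $b^i$ for every $\mathbf a\in\mathcal A^N$, taking the $d$-th tape from a copy of $Z_{a_d}$. Call these the main stacks. Such a stack reads $\mathbf a$ on at least a fraction $1/(1+\varepsilon)$ of its length.

As $R\to\infty$, the main stacks of type $\mathbf a$ have total length $R(J+1-2K)\varpi(\mathbf a)+o(R)$. All the $d$-th tapes together have length at most $R(1+\varepsilon)(J+1)+o(R)$. Take $J$ large and then $R$ large. For each $d$, the unused $d$-th tapes then have total length at most $2\varepsilon$ times that of the main stacks.

Let $\lambda_0$ be the smallest length of an unused tape. Suppose that an unused $d$-th tape has length $\lambda>\lambda_0$. Add a word whose length vector has $d$-th entry $\max\{\lambda_0,(1-\gamma)\lambda\}$ and all other entries $\lambda$. This vector lies in $\Gamma$. Stack the unused tape with the $N-1$ new tapes of length $\lambda$, which leaves a shorter unused $d$-th tape. Repeating this reaches length $\lambda_0$ in finitely many steps and creates stacks of total length at most $\lambda/\gamma$.

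Do this for every unused tape. All remaining tapes then have length $\lambda_0$. Their number is the same for each $d$, so they too can be stacked. The stacks other than the main ones make up a fraction $O(N\varepsilon/\gamma)$ of the total length. Normalize the total length to one, and let $\varepsilon\to0$. ∎

*Proof of Proposition 2.* Let $\mathfrak G$ be the permutation group of $\{1,\dots,L_0\}$. For $h\in\mathfrak G$, the word $W_h=Y_{h(1)}\cdots Y_{h(L_0)}$ has length vector $\mathbf 1$. Call a tuple in $\mathfrak G^N$ *good* if it equals $(\sigma_1h,\dots,\sigma_Nh)$ for some $h$. For a good tuple $(h_d)$, the vector $(W^d_{h_d}(U))_d$ has law $\varpi'$, because $h$ only reorders the stacks.

**Step 1: Layouts.** A *layout* of scale $\lambda$ is a sequence of blocks $(h_t,y_t)\in\mathfrak G\times\mathbb R^N$, $1\le t\le t_*$, whose gaps
$$y_1,\qquad y_{t+1}-y_t-\lambda\mathbf 1,\qquad\mathbf 1-y_{t_*}-\lambda\mathbf 1$$
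lie in $\Gamma\cup\{0\}$. Write $W_{h_t}$, scaled by $\lambda$, for each block, and fill the gaps with words of the required length vectors. The result is a word with length vector $\mathbf 1$, in which block $t$ occupies $[y_{t,d},y_{t,d}+\lambda)$ on tape $d$.

A *column* is a tuple $(t_1,\dots,t_N)$ for which $y_{t_d,d}$ does not depend on $d$. It is good if $(h_{t_d})_d$ is good, and bad otherwise. Distinct columns occupy disjoint intervals. Let $\alpha$ be the total length of the columns and $\beta$ that of the good ones. We will make $\beta$ close to one.

**Step 2: Refinement.** List all tuples in $\mathfrak G^N$ one after another and repeat the list. This gives a sequence $z_1,z_2,\dots$ in $\mathfrak G$ with period $\ell=N|\mathfrak G|^N$. Fix $K\ge N/\gamma$ and a multiple $R$ of $\ell$, and put $\lambda'=\lambda/(R+2K)$.

Set $o_{t,d}=d$ if $t$ is the $d$-th entry of a bad column, and $o_{t,d}=0$ otherwise. Replace block $t$ by the $R$ blocks
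$$\big(h_tz_i,\ y_t+\lambda'((K+i-1)\mathbf 1-o_t)\big),\qquad1\le i\le R.$$
The new margins are $\lambda'(K\mathbf 1\mp o_t)\in\Gamma$, so this is a layout of scale $\lambda'$.

A good column produces $R$ good columns. In a bad column, for each $0\le i\le R-N$, the $(i+d)$-th sub-blocks of the blocks $t_d$ form a column. This column is good whenever $z_{i+d}=h_{t_d}^{-1}\sigma_d$ for all $d$, which happens for at least $R/\ell$ values of $i$. Thus, with $\rho=(R-N+1)/(R+2K)$,
$$\alpha'\ge\rho\alpha,\qquad\beta'\ge\rho\big((1-1/\ell)\beta+\alpha/\ell\big).$$
Start with one block of scale one, so that $\alpha=1$. After $r$ refinements, induction gives
$$\beta\ge\rho^r\big(1-(1-1/\ell)^r\big).$$
Taking $r$ large and then $R$ large makes $\beta$ arbitrarily close to one. We obtain a word $W$ with length vector $\mathbf 1$ for which $\operatorname{law}((W^d(U))_d)$ is arbitrarily close to $\varpi$.

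**Step 3: Realization.** Let $\bar\theta_a$ be the total weight of the letter $a$ in $W$. Since $\Pr(W^1(U)=a)=\bar\theta_av_{a,1}$, every $\bar\theta_a$ is arbitrarily close to one. Scale $W$ by $1/\max_a\bar\theta_a$ and append letters until every total weight equals one. This changes the law arbitrarily little. Finally, use (F1) to cut each $\mathcal X_a$ according to the weights of the occurrences of $a$, and order the pieces as in the word. ∎

### A.2 Two Deformation Lemmas

Put $n=m-1$. A *chart* is a diffeomorphism $G:\mathbb R^n\times\mathbb R\to\mathcal X$, with coordinates $(c,s)$. Let $q=(q_1,\dots,q_N)$ be the densities of the $P_d$ in the chart, and put
$$\delta=(q_d-q_N)_{d<N},\qquad Q(J)=\int_{\mathbb R^n\times J}q,\qquad\nu(J)=\int_{\mathbb R^n\times J}\delta .$$

For an orientation-preserving diffeomorphism $H$ of $\mathbb R^n$, write $H^*\varphi=(\varphi\circ H)\det DH$. A *shear* is a smooth family $(H_s)$ of such maps. It replaces the chart by $G(H_s(c),s)$ and the densities by $q^H(\cdot,s)=H_s^*q(\cdot,s)$. It leaves $Q$, $\nu$ and the sets $G(\mathbb R^n\times J)$ unchanged. We use the norms
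$$\|\varphi\|_r=\|\varphi\|_{L^1(\mathbb R^n)}+\|\varphi\|_{C^r(\{|c|\le r\})}.$$

**Lemma 2 (Spreading).** *Let $J$ be a compact interval. Let $B$ be empty or a closed ball centered at zero, with $|\partial_cG|\le1$ on $B\times J$. Let $\psi\in C_c^\infty(\mathbb R^n\setminus B)$ be a probability density. For all $r$ and $\eta>0$ there is a shear on $J$, equal to the identity near the endpoints, such that*
$$\Big\|\int_Jq^H(\cdot,s)\,ds-Q(J)\psi\Big\|_r<\eta,$$
*and the new chart still satisfies $|\partial_cG|\le1$ on $B\times J$.*

We call this operation *spreading $J$ to $\psi$*.

*Proof.* First ignore $B$. Put $\rho=\int_Jq(\cdot,s)\,ds$ and $\Theta_{y,\tau}(c)=(c-y)/\tau$ for $\tau>0$. The average $\int\psi(y)\,\Theta_{y,\tau}^*\rho\,dy$ is the convolution of $\psi$ with $\tau^{-n}\rho(\cdot/\tau)$. It tends to $Q(J)\psi$ in $\|\cdot\|_r$ as $\tau\to0$. Fix a small $\tau$.

Since $\Theta_{y,\tau}^*\rho$ is continuous in $(y,\tau)$ for this norm, the average can be approximated by a finite convex combination. That combination can in turn be approximated by $\int_0^1\Theta(t)^*\rho\,dt$, where $\Theta(t)$ is a smooth loop of such affine maps, equal to the identity near its endpoints. The loop rests at the chosen maps for nearly the prescribed times and moves quickly along fixed paths between them.

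Cut $J$ into $R$ equal intervals, and let $H_s$ run through the loop once on each. Let $\bar q_R$ be obtained by averaging $q$ in $s$ over each interval. Then
$$\int_JH_s^*\bar q_R(\cdot,s)\,ds=\int_0^1\Theta(t)^*\rho\,dt .$$
By compactness of the loop, $\|\Theta(t)^*\varphi\|_r\le C\|\varphi\|_{r'}$ for some fixed $C$ and $r'$. Also $\int_J\|q-\bar q_R\|_{r'}\,ds\to0$, because $q$ is smooth and integrable. A large $R$ therefore gives the required estimate.

Now let $B$ be nonempty. Choose a smooth nondecreasing $\chi$ such that $\chi(|c|)=0$ on $B$ and $\chi(|c|)=1$ outside a slightly larger ball that misses $\operatorname{supp}\psi$. For $0<t\le1$, put
$$S_t(c)=\big(t+(1-t)\chi(|c|)\big)c .$$
These diffeomorphisms equal $t\,\mathrm{Id}$ on $B$ and satisfy $S_t^*\psi=\psi$. Their derivatives of each order are bounded uniformly in $t$, and $|S_t(c)|\le|c|$. Hence $\|S_t^*\varphi\|_r\le C'\|\varphi\|_r$ uniformly in $t$.

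Construct $H_s$ as above on a compact interval $J'\subset\operatorname{int}J$, and extend it by the identity. Use the shear $H_s\circ S_{t(s)}$, where $t(s)\in(0,1]$ is smooth, equals $t_0$ on $J'$, and equals one near the endpoints of $J$. If $J'$ nearly fills $J$ and the construction on $J'$ is accurate enough, the estimate holds uniformly in $t_0$.

On $B\times(J\setminus J')$ the new chart is $G(t(s)c,s)$, which satisfies the derivative bound. On $B\times J'$ its $c$-derivative is $O(t_0)$. Choose $t_0$ last. ∎

**Lemma 3 (Exact correction).** *Let $K\subset\mathbb R^n$ be a closed cube. Suppose that $\delta(c,s_1),\dots,\delta(c,s_{N-1})$ form a basis for every $c\in K$. Let $O$ be an open neighborhood of the levels $s_1,\dots,s_{N-1}$.*

*If $e\in C_c^\infty(\operatorname{int}K;\mathbb R^{N-1})$ has integral zero and is small enough in $C^1$, there is a shear, compactly supported in $\operatorname{int}K\times O$, such that*
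$$|DH_s|\le2,\qquad\int(\delta^H-\delta)(\cdot,s)\,ds=-e .$$
*For every $r\ge1$, this shear tends to the identity in $C^r$ as $e\to0$ in $C^r$.*

*Proof.* We first write $e$ as a divergence. Fix a smooth bump $\beta_i$ of integral one inside the $i$-th side of $K$, and put
$$e^{(i)}=\beta_1(c_1)\cdots\beta_i(c_i)\int e\,dc_1\cdots dc_i,\qquad W_i=\int_{-\infty}^{c_i}\big(e^{(i-1)}-e^{(i)}\big).$$
Here $e^{(0)}=e$ and $e^{(n)}=0$, so $e=\sum_i\partial_iW_i$. Each $W_i$ is compactly supported in $\operatorname{int}K$, and $\|W_i\|_{C^r}\le C_r\|e\|_{C^r}$.

For $i\le n$ and $l<N$, choose nonnegative bumps $\chi_{il}\in C_c^\infty(O)$ of integral one with pairwise disjoint supports. Place $\chi_{il}$ so close to $s_l$ that, for each $i$ and each $c\in K$, the vectors $\int\chi_{il}(s)\delta(c,s)\,ds$ form a basis. With $\mathbf e_i$ the $i$-th unit vector, define for $u\in\mathbb R^{N-1}$
$$\Psi_i(c,u)=\int_{\mathbb R}\int_0^{\sum_lu_l\chi_{il}(s)}\delta(c+t\mathbf e_i,s)\,dt\,ds .$$
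Then $\Psi_i(c,0)=0$, and $\partial_u\Psi_i(c,0)$ is invertible on $K$. By the implicit function theorem and compactness, $\Psi_i(c,u)=v$ has a smooth solution $u=\Upsilon_i(c,v)$ for $c\in K$ and uniformly small $v$, with $\Upsilon_i(c,0)=0$.

Set $u_i(c)=\Upsilon_i(c,-W_i(c))$, extended by zero, and
$$H_s(c)=c+\sum_{i,l}\chi_{il}(s)u_{il}(c)\,\mathbf e_i .$$
This family is $C^r$-close to the identity when $e$ is $C^r$-small. In particular it is a shear with $|DH_s|\le2$ when $e$ is $C^1$-small.

For each $s$, at most one direction $i$ is active. If the displacement in that direction is $a(c)$, then
$$\delta^H-\delta=\delta(c+a\mathbf e_i,s)(1+\partial_ia)-\delta(c,s)=\partial_i\int_0^{a(c)}\delta(c+t\mathbf e_i,s)\,dt .$$
Integrating in $s$ gives $\sum_i\partial_i[\Psi_i(c,u_i(c))]=-\sum_i\partial_iW_i=-e$. ∎

### A.3 A Chart with $m-1$ Invariant Coordinates

**Proposition 3.** *Let $\mathcal X$ be an open set of full measure that is diffeomorphic to $\mathbb R^m$ and satisfies the tail condition. For every ordered partition $A_1,\dots,A_L$ and every $\eta>0$, there are a chart $G$ and consecutive bounded intervals $J_1,\dots,J_L$ with the following properties.*

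- *(a) The functions $\int_{-\infty}^sq_d(c,t)\,dt$ and $\int_{\mathbb R}q_d(c,t)\,dt$ are smooth. The latter is a density $\mu(c)$ that does not depend on $d$.*
- *(b) The derivative $\partial_cG$ is bounded on $C\times\mathbb R$ for every compact $C$.*
- *(c) For all $d$ and $l$,*
$$P_d\big(A_l\,\triangle\,G(\mathbb R^n\times J_l)\big)=O(\eta),\qquad\Big\|\int_{J_l}q_d\,ds-P_d(A_l)\mu\Big\|_{L^1}=O(\eta).$$

*The implied constants depend only on $L$ and $N$.*

*Proof.* **Step 1: Sorting within a slab.** Suppose that an open slab $\mathbb R^n\times J$ is partitioned into finitely many Borel sets, and that $J$ is divided into equally many intervals. We claim that a compactly supported change of coordinates makes each set agree with the corresponding sub-slab up to arbitrarily small mass.

To see this, approximate the sets by disjoint finite unions of disjoint closed cubes. By (F3), a compactly supported diffeomorphism sends the center of each cube into the interior of its assigned sub-slab. Precede it by a compactly supported diffeomorphism that shrinks each cube sufficiently toward its center. Each cube now lies in its assigned sub-slab, and the remaining mass is arbitrarily small.

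**Step 2: An initial chart.** Start from any chart. By the tail condition and (F2), for each $j\ge1$ there are at most $2(N-1)$ points of norm at least $j^3$ whose $\delta$-values positively span $\mathbb R^{N-1}$. At any such point, a standard Gaussian linear form has absolute value at most $j$ with probability at most $j^{-2}$. By Borel–Cantelli, some linear form exceeds $j$ in absolute value at all these points for every large $j$. Take it as the coordinate $s$. The values of $\delta$ on $\{|s|>b\}$ then positively span for every $b$.

We next choose $0<b_0<b_1<\cdots\to\infty$. Write
$$I_0=[-b_0,b_0],\quad I_j=\{b_{j-1}\le|s|\le b_j\},\quad\Delta_j=\nu([-b_j,b_j]),\quad K_j=[-j-2,j+2]^n .$$
We arrange three properties.

1. The interval $I_0$ is divided into $J_1,\dots,J_L$, and the first estimate in (c) holds.
2. For $j\ge1$, the set $I_j$ contains finitely many disjoint *reservoir* intervals, with $\nu$-masses $\xi_i$. There is $\kappa_j>0$ with $|\Delta_j|\le\kappa_j/4$ and the following property. For any open $\Omega\subseteq\mathbb R^n$, every $h\in C_c^\infty(\Omega;\mathbb R^{N-1})$ with $\|h\|_{L^1}\le\kappa_j$ can be written as
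$$h=\sum_ia_i\xi_i,\qquad0\le a_i\in C_c^\infty(\Omega),\qquad\int a_i\le1. \tag{3}$$
3. For $j\ge0$, the interior of $I_j$ contains $N-1$ *control levels* at which the vectors $\delta(c,s)$ form a basis for every $c\in K_{j+1}$. Moreover, $|\partial_cG|\le1$ on $K_{j+1}\times I_j$.

For property 1, take $b_0$ so large that each domain has mass less than $\eta$ outside $\mathbb R^n\times I_0$ and the values of $\delta$ inside it span. Then apply Step 1.

For property 2, choose disjoint small balls in $\{|s|>b_{j-1}\}$ whose $\delta$-integrals positively span. Apply Step 1 in the two slabs $\{b_{j-1}<|s|<b'\}$, where $b'$ is large enough that they contain the balls. This produces intervals whose masses $\xi_i$ positively span. There are therefore linear forms $\alpha_i$ and positive numbers $t_i\ge|\alpha_i|$ such that
$$\sum_i\alpha_i(v)\xi_i=v\ \text{ for all }v,\qquad\sum_it_i\xi_i=0 .$$
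Put $\kappa_j=1/(3\max_it_i)$. Given $h$, choose $\phi\in C_c^\infty(\Omega)$ with $\phi\ge|h|$ and $\int\phi\le2\kappa_j$. The functions $a_i=\alpha_i(h)+t_i\phi$ satisfy (3). Since $\nu(\mathbb R)=0$, we can now choose $b_j\ge b'+1$ with $|\Delta_j|\le\kappa_j/4$.

For property 3, choose in each $\mathbb R^n\times\operatorname{int}I_j$ points $(c_l,s_l)$, $l<N$, with distinct levels and with $\delta$-values forming a basis. Apply the shear $c\mapsto y(s)+\omega(s)c$, where $y$ is smooth with $y(s_l)=c_l$, and $\omega>0$ is smooth and sufficiently small on each $I_j$. This gives property 3 and preserves the other two.

**Step 3: Inductive balancing.** Put $B_0=B_1=\emptyset$ and $B_j=\{|c|\le j\}$ for $j\ge2$. Fix smooth probability densities $\psi_j$ compactly supported in $\{j+1<|c|<j+2\}$. After stage $j$, the current chart will satisfy
$$D_j:=\int_{-b_j}^{b_j}\delta\,ds=\Delta_j\psi_j+R_j,\qquad\|R_j\|_{L^1}\le\frac{\kappa_{j+1}}2,\qquad R_j=0\text{ near }B_{j+1}. \tag{4}$$
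Since shears preserve $\nu$, we automatically have $\int R_j=0$.

Whenever we spread intervals of $I_j$, we use Lemma 2 with $B=B_j$, and we first cut the intervals at the control levels. The chart then remains unchanged on a neighborhood $O_j\subset\operatorname{int}I_j$ of those levels.

At stage 0, spread each $J_l$ to $\psi_0$. Do so accurately enough that (4) holds and the total $L^1$ error is less than $\eta$. Shrink $O_0$ so that $Q_d(O_0)<\eta$ for all $d$.

At stage $j\ge1$, put
$$h=\Delta_j(\psi_j-\psi_{j-1})-R_{j-1}.$$
This smooth function has integral zero, vanishes near $B_j$, and satisfies $\|h\|_{L^1}\le\kappa_j$. Multiplying by a cutoff with values in $[0,1]$ gives a compactly supported $h'$ that is arbitrarily close to $h$ in any prescribed norm $\|\cdot\|_r$. Write $h'=\sum_ia_i\xi_i$ as in (3), with $\Omega=\mathbb R^n\setminus B_j$.

Spread the $i$-th reservoir to the probability density $a_i+(1-\int a_i)\psi_{j-1}$, and spread the remaining intervals of $I_j$ to $\psi_{j-1}$. Then $\int_{I_j}\delta\,ds$ is arbitrarily close to
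$$h'+\Big(\Delta_j-\Delta_{j-1}-\int h'\Big)\psi_{j-1},$$
and hence to
$$h+(\Delta_j-\Delta_{j-1})\psi_{j-1}=\Delta_j\psi_j-D_{j-1}.$$
Therefore $\int_{-b_j}^{b_j}\delta\,ds=\Delta_j\psi_j+E$, where $\int E=0$ and $\|E\|_r$ is as small as we wish, for any $r$ we wish.

Fix a smooth cutoff $\chi_j$ that equals one near $B_{j+1}$ and is supported in $\{|c|<j+2\}$. The function
$$e_j=\chi_jE-\Big(\int\chi_jE\Big)\psi_j$$
has integral zero and compact support in $\operatorname{int}K_j$. The set $O_{j-1}$ and the densities over it were fixed before the accuracy of stage $j$ was chosen. We may therefore take that accuracy high enough to remove $e_j$ by Lemma 3 on $K_j\times O_{j-1}$. The remainder is
$$R_j=(1-\chi_j)E+\Big(\int\chi_jE\Big)\psi_j,$$
which satisfies (4) when $E$ is small.

We also take the accuracy high enough to ensure the following.

- We have $\|e_j\|_\infty\le2^{-j}$.
- The correction changes the $s$-integral of $q$ over each component of $I_{j-1}$ by at most $2^{-j}$ in $C^j$.
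- For $j\ge2$, the $s$-integral of $q$ over each component of $I_j$ has norm at most $2^{-j}$ in $C^j(B_j)$.

The last requirement can be met because all target densities of stage $j$ vanish near $B_j$.

**Step 4: The limiting chart.** Each $I_j$ is modified only at stages $j$ and $j+1$. The shears therefore combine into one smooth shear, and the result is a chart.

By the last two requirements, the integrals of $q$ over the components of the $I_j$ are summable in every $C^r$ norm on compact sets. This proves the smoothness in (a). In the final chart,
$$\int_{-b_j}^{b_j}\delta\,ds=D_j-e_{j+1},$$
which equals $-e_{j+1}$ on $B_{j+1}$. Letting $j\to\infty$ gives $\int_{\mathbb R}\delta(c,s)\,ds=0$ for every $c$. This completes (a).

Property 3 and the derivative bounds in Lemmas 2 and 3 give $|\partial_cG|\le2$ on $B_j\times I_j$. A compact set lies in all but finitely many $B_j$, so (b) follows.

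The first estimate in (c) is unaffected by shears. Stage 0 and the bound on $Q_d(O_0)$ give
$$\Big\|\int_{J_l}q_d\,ds-P_d(A_l)\psi_0\Big\|_{L^1}=O(\eta).$$
Summing over $l$ and adding the mass outside $I_0$ gives $\|\mu-\psi_0\|_{L^1}=O(\eta)$. The second estimate follows. ∎

### A.4 Proof of Theorem 1

For a chart satisfying (a), define the conditional distribution functions
$$F_d(s\mid c)=\frac1{\mu(c)}\int_{-\infty}^sq_d(c,t)\,dt .$$

**Lemma 4 (From a chart to an ILD).** *If a chart satisfies (a) and (b) of Proposition 3, then some $M\in\mathcal S(\mathcal X)$ has*
$$\pi_M=\operatorname{law}\Big(\big(G(c,F_d^{-1}(U\mid c))\big)_{d\le N}\Big), \tag{5}$$
*where $c\sim\mu$ is independent of $U$.*

*Proof.* Property (a) and the law in (5) are preserved by diffeomorphic changes of $c$, and by increasing diffeomorphic changes of $s$ that depend smoothly on $c$. We use such changes to make the chart Lipschitz.

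Put $\Lambda_i(s)=1+\max_{|c|\le i}|\partial_sG(c,s)|$ for $i\ge1$. Choose a smooth $\zeta_\infty$ with
$$\zeta_\infty'(s)\ge2+\max_{|c|\le|s|}|\partial_sG(c,s)|.$$
For $|s|\ge i$ we have $\zeta_\infty'\ge\Lambda_i+1$. This surplus has infinite integral, so we can alter $\zeta_\infty$ on a compact set to obtain a smooth $\zeta_i$ with $\zeta_i'\ge\Lambda_i$ everywhere.

Take a locally finite smooth partition of unity with $\operatorname{supp}\chi_i\subset\{|c|\le i\}$, and use $\zeta(c,s)=\sum_i\chi_i(c)\zeta_i(s)$ as the new last coordinate. Since $\partial_s\zeta\ge1+|\partial_sG|$, the new chart satisfies $|\partial_sG|\le1$. For $c$ in a compact set, $\zeta(c,s)=\zeta_\infty(s)$ when $|s|$ is large, so (b) persists.

By (F5), we may next assume that $\mu$ is standard Gaussian. This also preserves (b). Choose a smooth nondecreasing $\vartheta\ge1$, constant near zero, with
$$\vartheta(t)\ge\sup\{|\partial_cG(c,s)|:|c|\le t,\ s\in\mathbb R\}.$$
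Use $\vartheta(|c|)c$ as the new first coordinates. The singular values of this change are at least $\vartheta(|c|)$, so now $|\partial_cG|\le1$ as well. After dilating all coordinates by two, the chart is 1-Lipschitz. Call it $g$.

The common marginal now has the form $\mu(c)=\varphi(|c|^2)$, with $\varphi$ smooth and positive on $[0,\infty)$. For $i<n$, the density of its first $i$ coordinates is a constant multiple of
$$\int_a^\infty\varphi(v)(v-a)^{(n-i)/2-1}\,dv,\qquad a=|c_{\le i}|^2 .$$
This is smooth in $a$. To check this on a bounded range of $a$, split $\varphi$ into a compactly supported part and a part supported far beyond that range. For the first, substitute $v=a+t$ and differentiate $\varphi$. For the second, differentiate the kernel and use $\int\varphi(v)v^{n/2-1}dv<\infty$.

The successive conditional densities of $\mu$ are thus smooth, positive and even, so their distribution functions are smooth. The inverse Rosenblatt (1952) transform is therefore an autoregressive diffeomorphism $\varrho$ carrying $\mathcal N(0,I_n)$ to $\mu$. With $\Phi$ the standard normal distribution function, define
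$$f_d(\epsilon)=\Big(\varrho(\epsilon_{<m}),\ F_d^{-1}\big(\Phi(\epsilon_m)\mid\varrho(\epsilon_{<m})\big)\Big).$$
These are autoregressive diffeomorphisms, the resulting ILD fits, and (5) holds. The first $m-1$ components of $f_d^{-1}$ do not depend on $d$. The last one does, because the $P_d$ are distinct. ∎

*Proof of Theorem 1.* If the tail condition holds on $\mathbb R^m$, take $\mathcal X=\mathbb R^m$.

Otherwise, note that every nontrivial combination of the functions $p_d-p_N$, $d<N$, is nonzero and has integral zero, so it takes both signs. We can therefore choose finitely many nonzero points $y_i$ at which the vectors $(p_d-p_N)_{d<N}$ positively span. Put
$$\mathcal X=\mathbb R^m\setminus\bigcup_i\{ty_i:t\ge1\}.$$
This set is open, star-shaped and of full measure, and by (F4) it is diffeomorphic to $\mathbb R^m$. The complement in $\mathcal X$ of any compact subset contains points arbitrarily close to every $y_i$. Hence the tail condition holds on $\mathcal X$.

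Fix $\pi\in\Pi$ and a finite Borel partition $(\mathcal X_a)$. By linear independence, we can refine the partition so that its mass vectors span $\mathbb R^N$. Let $\varpi$ be the law under $\pi$ of the labels of the cells containing $x_1,\dots,x_N$. Proposition 2 gives an ordered partition $A_1,\dots,A_L$ whose quantile labels have law arbitrarily close to $\varpi$. With this partition fixed, apply Proposition 3 and Lemma 4.

We work in the chart of Proposition 3. Let $t_0<\dots<t_L$ be the endpoints of the $J_l$. Property (c) gives
$$\int\big|F_d(t_l\mid c)-P_d(A_1\cup\dots\cup A_l)\big|\,\mu(c)\,dc=O(\eta),\qquad0\le l\le L.$$
Hence $s_d=F_d^{-1}(U\mid c)$ lies in $J_{l_d(U)}$ with probability $1-O(\eta)$. Since $x_d=G(c,s_d)$ has law $P_d$, the first estimate in (c) shows that $x_d\in A_{l_d(U)}$ for all $d$ with probability $1-O(\eta)$. The law of the cell labels under $\pi_M$ can thus be made arbitrarily close to $\varpi$.

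Finally, use partitions in which all cells meeting the ball of radius $i$ have diameter at most $1/i$, and require the label laws to be within $1/i$ of each other. The resulting counterfactual laws converge weakly to $\pi$. The reverse inclusion holds because $\Pi$ is closed. ∎

### A.5 Proofs for Section 3

*Proof of Theorem 2.* The set $\Pi$ is convex and weakly compact. We claim that $C_T$ is continuous on it. Approximate each $T_{dd'}$ in $L^2(P_d)$, and the identity map in $L^2(P_{d'})$, by bounded continuous functions. The resulting cost is weakly continuous. Because the marginals are fixed, Minkowski's inequality shows that its square root approximates $\sqrt{C_T}$ uniformly on $\Pi$. This proves the claim, so $C_T(\Pi)$ is the stated compact interval.

If $M$ fits, then $x_{d'}=T^M_{dd'}(x_d)$ almost surely under $\pi_M$. Thus $d_{\mathrm C}(T,M)^2=C_T(\pi_M)$. By Theorem 1, these values are dense in the interval.

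Since the domains are distinct, $k^*\ge1$. Hence $\mathcal S(\mathcal X)\subseteq\mathcal M(k)$ for every $k$, with or without the Lipschitz restriction. Taking $T=\widehat M$ and $T=M^*$ gives (2). ∎

*Proof of Corollary 1.* Under any $\pi\in\Pi$, both $x_{d'}$ and $T^{M^*}_{dd'}(x_d)$ have law $P_{d'}$. Their mean squared distance is at most $4\operatorname{tr}\operatorname{Cov}(P_{d'})$. Under the product coupling $\pi_0$ it equals $2\operatorname{tr}\operatorname{Cov}(P_{d'})$. Summing gives the bounds on (B).

For any predictor,
$$C_T(\pi_0)=V+\sum_{d\ne d'}w_dw_{d'}\,\mathbb E_{x_d\sim P_d}\big|T_{dd'}(x_d)-\mathbb E_{P_{d'}}[x]\big|^2 .$$
The constant predictor has cost $V$ under every coupling. Theorem 2 now gives the minimax value and its unique minimizer. ∎

*Proof of Corollary 2.* Apply Theorem 2 with $T=M$ and $\mathcal M=\mathcal S(\mathcal X)$, noting that $C_M(\pi_M)=0$. ∎

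*Proof of Proposition 1.* Theorem 1 shows that statement 2 implies statement 3, which clearly implies statement 1.

Assume statement 1, and take $j\notin\mathcal I(\mathcal F)$. The continuous function $e=[f_d^{-1}]_j\circ g^{-1}$ does not depend on $d$ and is standard normal under every $P_d$. Suppose that $\sum_d\lambda_d=0$ and that $\sum_d\lambda_dp_d$ does not change sign outside a nonempty compact set $K$. The set $\{e>\max_Ke\}$ is open, nonempty and disjoint from $K$, and it has the same probability in all domains. Thus $\sum_d\lambda_dp_d$ has integral zero over this set, and so it vanishes there. Linear independence on this set gives $\lambda=0$, which proves statement 2. ∎

## B Limitations

Theorem 1 concerns a closure. It does not say that every family of transport maps is realized exactly. It also gives no uniform bound on the derivatives of $g^{-1}$ or of the $f_d$. Sparsity may still help under such bounds, in parametric families, or with infinitely many domains, and we do not determine the error in those settings.

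Some form of Assumption 1 is necessary for Theorem 1. In dimension one, continuous DCFs are monotone. If $P_1=P_2$ in a smooth ILD, then $f_2^{-1}\circ f_1$ is an autoregressive diffeomorphism preserving $\mathcal N(0,I_m)$. It can only change the signs of coordinates, so $(x_1,x_2)$ is exchangeable and density fails. Linear independence is therefore exactly the right condition for two domains. For three or more domains, we do not know whether pairwise distinctness is enough.
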